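# A Short Analysis of a Strongly Polynomial Dual Network Simplex Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Orlin, Plotkin and Tardos that the dual network simplex method, started from a shortest path tree, can solve a transshipment problem with $n$ nodes and $m$ arcs in $O(m^2\log n)$ pivots. For uncapacitated problems the proof gives $O(n^2\log n)$ pivots, in place of their $O(nm\log n)$. The pivot rule is plain excess scaling, and neither the rule nor its analysis contracts arcs. A variant that skips phases also meets their bounds on the running time.

## 1 Introduction

The network simplex method is a standard way to solve transshipment problems, but its worst-case behavior depends on how the pivots are chosen. Orlin, Plotkin and Tardos [9] gave a dual pivoting strategy that takes $O(nm\log\min\{n,B\})$ pivots on uncapacitated problems and $O(m^2\log\min\{n,B\})$ pivots on capacitated ones. Here $B$ bounds the demands when they are integral, and is infinite otherwise. The reduction between the two problems turns capacities into demands, so in the capacitated case $B$ refers to the finite capacities as well.

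In this paper we prove these bounds with a simpler strategy and a shorter analysis. In the uncapacitated case we obtain $O(n^2\log\min\{n,B\})$ pivots, a bound that we have not found in the literature. With one modification, the same strategy solves the capacitated problem in $O(m(m+n\log n)\min\{\log nB,\,m\log n\})$ time, which [9] achieves with a separate strategy and a weaker bound on the number of pivots.

As in [9], we assume that an optimal solution exists, add expensive arcs if they are needed for connectivity, and obtain the initial tree by a shortest path computation. Our analysis uses the fact that this tree is directed out of the root, which the analysis in [9, Section 4] does not need. We claim nothing for other starting trees.

The first polynomial dual network simplex algorithms are due to Orlin [7], and build on the scaling method of Edmonds and Karp [5]. In the form given in [9, Section 3], they keep a positive excess at every node other than a root, and augment toward the root. The strongly polynomial version is shown there to take $O(n^3\log n)$ pivots. The better bound of [10] and [9, Section 4] comes from simulating Orlin's faster scaling algorithm [8]. That proof handles both excesses and deficits, uses two mirror-image pivoting procedures, contracts arcs of large flow, gathers the excess of each contracted component, and restarts the scaling. Armstrong and Jin [2] later gave a dual simplex algorithm that works directly on the capacitated network in $O(mn(m+n\log n)\log n)$ time. We do not match that running time.

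Our algorithm is a variant of the slower one in [9, Section 3]. From there we take the idea of keeping every excess comparable to the scale $\Delta$, and the observation that a set with large excess forces a large flow on some outgoing arc. We maintain strongly feasible trees in the sense of Cunningham [4]; related trees guide the dual simplex algorithms of Balinski [3] and Akgül [1] for the assignment problem. Charging $O(\log n)$ phases to each of $O(n)$ objects is an idea of [8].

What is new is the way the pivots are counted. An augmentation that needs $k$ pivots exhibits $k$ disjoint node sets, and each set accounts for a different arc whose *final* flow is within a factor $4n$ of $\Delta$. The final flow uses fewer than $n$ arcs, and each is in this range for $O(\log n)$ phases. Since a phase has $O(n)$ augmentations, the bound follows.

Section 2 fixes the notation. Section 3 gives the strategy and the complete proof of the pivot bounds. Section 4 is needed only for the running time. No result of [9] is used in the proofs.

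## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ arcs, where $n\le m=O(n^2)$. We are given costs $c:E\to\mathbf R$, capacities $u:E\to[0,\infty]$, and demands $b:V\to\mathbf R$ that sum to zero. The *excess* of a node $v$ under a flow $f:E\to\mathbf R$ is

$$e(v)=(\text{flow into } v)-(\text{flow out of } v)-b(v).$$

The *transshipment problem* asks for a cheapest flow with $0\le f\le u$ and all excesses zero. We write $b(S)$ and $e(S)$ for sums over a node set $S$, and call $S$ *closed* if $f$ is zero on every arc with exactly one end in $S$. Then

$$b(S)=-e(S)\qquad\text{for every closed set } S. \tag{1}$$

Logarithms are to base 2.

We fix a root $r$ and make the following *standing assumptions*: the problem is feasible, every node can be reached from $r$ along arcs of infinite capacity, and such arcs form no cycle of negative cost. The first two can be arranged by adding expensive uncapacitated arcs $(r,v)$ and $(v,r)$ for all $v\ne r$. The third is necessary for an optimum to exist.

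Capacities are removed in the usual way. Replace each arc $a=(v,w)$ of finite capacity by a node $z_a$ of demand $u(a)$, an arc $(v,z_a)$ of cost $c(a)$, and an arc $(w,z_a)$ of cost $0$, and subtract $u(a)$ from $b(w)$. The two new arcs carry $f(a)$ and the slack $u(a)-f(a)$. Up to row operations this is the standard form of the capacitated linear program, so the two problems have the same dual simplex pivots. The standing assumptions are preserved. We therefore take all capacities to be infinite, except where stated otherwise.

Let $T$ be a spanning tree. Deleting an arc $a\in T$ splits the nodes into two sides, and we denote by $H_a$ the side that contains the head of $a$. We say that $a$ *points toward* the nodes of $H_a$ and *away from* the other nodes. The *basic flow* $f^T$ is the unique flow that is zero off $T$ and has all excesses zero. It is given by $f^T(a)=b(H_a)$ for $a\in T$.

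Choose prices $p$ such that the *reduced cost* $c(v,w)+p(v)-p(w)$ is zero on every arc of $T$. The tree is *dual feasible* if all reduced costs are nonnegative. If also $f^T\ge0$, the tree is *optimal*, and $f^T$ is an optimal solution by complementary slackness. A shortest path tree directed out of $r$ is dual feasible.

A *pivot* on an arc $a$ of a dual feasible tree is allowed when $f^T(a)<0$. It replaces $a$ by an arc of least reduced cost among those leaving $H_a$. Such an arc exists, because $b(H_a)<0$ and the problem is feasible. Lowering the prices on $H_a$ by this least reduced cost shows that the new tree is dual feasible. A pivoting strategy has to specify the arc $a$.

## 3 A simple strongly polynomial strategy

The algorithm, shown in Figure 1, keeps a tree $T$, a scale $\Delta$, and an auxiliary flow $f$ that guides the choice of pivots. Excesses always refer to $f$. An arc of $T$ is *empty* if $f$ is zero on it. To *send* flow along a path in $T$ is to add it on the arcs traversed forward and subtract it on the arcs traversed backward. One iteration of the outer loop is a *phase*.

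```
procedure DUAL-SCALING;
    T ← a shortest path tree directed out of r;
    Δ ← max |b(v)|;
    f ← the flow that sends 2Δ units in T from r to every other node;
    while T is not optimal do begin
        while some node s ≠ r has e(s) > 2Δ do AUGMENT(s);
        Δ ← Δ/2;
    end;
end.

procedure AUGMENT(s);
    while the path in T from s to r has an empty arc pointing toward s do
        pivot on the first such arc;
    send Δ units in T from s to r;
end.
```

Figure 1: The pivoting strategy.

If $b=0$, the initial tree is optimal. Otherwise the following properties hold initially, and we shall see that they hold before and after every call to AUGMENT.

**P1.** $T$ is dual feasible, $f\ge0$, and $f$ is zero off $T$.

**P2.** Every $f(a)$ is an integer multiple of $\Delta$.

**P3.** $\Delta\le e(v)\le4\Delta$ for every $v\ne r$.

**P4.** Every empty arc points away from $r$.

Halving $\Delta$ preserves these properties, since it is done only when $e(v)\le2\Delta$ for all $v\neq r$. A call to AUGMENT$(s)$ lowers $e(s)$ by $\Delta$ and changes no other excess except that of $r$. By P3, a phase therefore makes at most $2n$ calls.

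### 3.1 The procedure AUGMENT

**Lemma 3.1** Suppose that P1–P4 hold and that $s\ne r$ has $e(s)>2\Delta$. Then every pivot of AUGMENT$(s)$ is allowed. The head sides $H_1,H_2,\dots$ of the successive leaving arcs are closed for the flow at the start of the call, and satisfy
$$s\in H_1\subsetneq H_2\subsetneq\cdots\subseteq V\setminus\{r\}.$$
The call ends with P1–P4 satisfied.

*Proof:* The flow changes only in the last line, and only empty arcs leave the tree, so $f$ stays zero off $T$. If $a$ is a leaving arc, then $H_a$ contains $s$ but not $r$. It is closed, because the only tree arc with exactly one end in it is the empty arc $a$. By (1) and P3, $f^T(a)=b(H_a)=-e(H_a)<0$. Hence the pivot is allowed.

Let $P$ denote the path from $s$ to $r$ in the current tree. A tree arc off $P$ has $s$ and $r$ on the same side, so it points away from both or from neither. Put $H_0=\emptyset$. We show by induction that after $j$ pivots,

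$(*)$ every empty arc with its tail in $H_j$ points away from $s$, and every other empty arc points away from $r$.

For $j=0$ this is P4. Assume it for $j-1$, and let $a$ be the next leaving arc. Since $a$ points toward $s$, its tail is outside $H_{j-1}$. If $j>1$, then $H_{j-1}$ is the side containing $s$ of the arc that entered last. That arc lies on $P$ and has its tail in $H_{j-1}$, so $a$ comes after it on $P$. Thus $H_j\supsetneq H_{j-1}$.

Every empty arc with both ends in $H_j$ points away from $s$. For arcs on $P$ this holds by the choice of $a$, and for arcs off $P$ it holds by the induction hypothesis. Every empty arc with both ends outside $H_j$ points away from $r$, again by the induction hypothesis. The pivot does not alter the subtree on $H_j$, which contains $s$, or the subtree on $V\setminus H_j$, which contains $r$. So both statements remain true. The entering arc leaves $H_j$ and therefore points away from $s$. This proves $(*)$.

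Since the sets $H_j$ grow, the loop ends. Then every arc of $P$ that points toward $s$ has positive flow, and by P2 it has at least $\Delta$. Sending $\Delta$ units from $s$ to $r$ thus preserves P1–P3. Afterwards, the empty arcs off $P$ point away from $r$ by $(*)$. An empty arc on $P$ has just lost flow, so it points toward $s$ and away from $r$. Hence P4 holds. ∎

### 3.2 Counting the pivots

We first compare the current flow with the final one.

**Lemma 3.2** The algorithm terminates. If $f^*$ is the basic flow of its final tree, then throughout the phase with scale $\Delta$ we have $|f^*(a)-f(a)|\le4n\Delta$ for every arc $a$.

*Proof:* Call $e(V\setminus\{r\})$ the *total excess*. By P3 it is at most $4n\Delta$. We obtain $f^T$ from $f$ by sending the excess of every node to $r$ in $T$, so
$$|f^T(a)-f(a)|\le4n\Delta\qquad\text{for every arc } a. \tag{2}$$
In particular $f^T\ge-4n\Delta$. There are finitely many trees, so this forces $f^T\ge0$ once $\Delta$ is small enough.

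At any moment, $f^*$ is obtained from $f$ by performing the remaining augmentations and then sending all remaining excess to $r$ in the final tree. Each of these steps sends some amount along a simple path, and lowers the total excess by the same amount. The amounts therefore add up to at most $4n\Delta$. ∎

The flow $f^*$ is nonnegative, meets all demands, and is positive on fewer than $n$ arcs. The next lemma is the main step.

**Lemma 3.3** If a call to AUGMENT at scale $\Delta$ makes $k$ pivots, then at least $k$ arcs $a$ satisfy
$$\Delta/n\le f^*(a)\le4n\Delta. \tag{3}$$

*Proof:* Let $f$ be the flow at the start of the call, and put $D_j=H_j\setminus H_{j-1}$ for $j=1,\dots,k$. By Lemma 3.1 these sets are nonempty and disjoint, and do not contain $r$. They are closed, being differences of closed sets. By (1) and P3,
$$-b(D_j)=e(D_j)\ge\Delta. \tag{4}$$
So $f^*$ carries at least $\Delta$ units out of $D_j$, and some arc $a_j$ leaving $D_j$ has $f^*(a_j)\ge\Delta/n$. Since $D_j$ is closed, $f(a_j)=0$, and Lemma 3.2 gives $f^*(a_j)\le4n\Delta$. The arcs $a_j$ are distinct because their tails lie in disjoint sets. ∎

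**Theorem 3.4** Under the standing assumptions, DUAL-SCALING solves the uncapacitated transshipment problem in at most $2n^2(2\log n+3)$ dual simplex pivots. If the demands are integers and $\sum_v|b(v)|\le nB$ for some $B\ge1$, then the number of pivots is also at most $2n^2(\log B+7)$.

*Proof:* Let $k(\Delta)$ be the largest number of pivots made by one call in the phase with scale $\Delta$, or zero if there is no call. The total number of pivots is at most $2n\sum_\Delta k(\Delta)$.

For a fixed arc, (3) confines $\Delta$ to an interval whose endpoints have ratio $4n^2$. So the arc satisfies (3) in at most $2\log n+3$ phases. Fewer than $n$ arcs ever satisfy (3), and Lemma 3.3 gives $\sum_\Delta k(\Delta)\le n(2\log n+3)$.

For the second bound, consider the disjoint sets $D_1,\dots,D_k$ of one call. Clearly $k\le n$. Summing (4) gives $k\Delta\le\sum_v|b(v)|\le nB$. Also, (4) shows that each $e(D_j)$ is a positive integer, so $k$ is at most the total excess. Hence
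$$k(\Delta)\le n\min\{1,\;B/\Delta,\;4\Delta\}.$$
The phases with $\Delta>B$ contribute at most $2n$ to the sum, and so do those with $\Delta<1/4$. At most $\log B+3$ phases remain. Thus $\sum_\Delta k(\Delta)\le n(\log B+7)$. ∎

**Corollary 3.5** Under the standing assumptions, the dual network simplex method, started from a shortest path tree of the network constructed in Section 2, can solve the capacitated transshipment problem in $O(m^2\log n)$ pivots. If the demands and finite capacities are integers of absolute value at most $B$, where $B\ge2$, it takes $O(m^2\log\min\{n,B\})$ pivots.

*Proof:* If $m'$ arcs have finite capacity, the uncapacitated network has $n+m'=O(m)$ nodes. In the integral case its absolute demands sum to at most $nB+2m'B\le2B(n+m')$. Apply Theorem 3.4. ∎

## 4 An efficient implementation

To bound the running time, we must perform each augmentation quickly and avoid long runs of phases without pivots.

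### 4.1 The cost of an augmentation

As in [9, Section 3], the pivots of one augmentation can be carried out like the steps of Dijkstra's algorithm. We use Fibonacci heaps [6], in which deletion takes logarithmic amortized time, while insertion, finding the minimum and decreasing a key take constant amortized time.

**Lemma 4.1** AUGMENT can be implemented in $O(m+n\log n)$ time. For a capacitated problem, the same bound holds with $n$ and $m$ referring to the original network.

*Proof:* The arcs of positive flow divide the nodes into connected components, say $q$ of them. Each $H_j$ is closed, and so is a union of components.

The subtree outside $H_j$ is part of the tree with which the call began, and by $(*)$ its empty arcs point away from $r$. The next leaving arc is therefore the first empty arc on the way to $r$ from the head of the last entering arc (initially, from $s$). The nodes of $H_{j+1}\setminus H_j$ are those below that arc in this subtree. All these searches together take linear time.

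To find the entering arcs, keep the components outside $H_j$ in a heap. The key of a component is the least reduced cost of an arc from $H_j$ into it. A pivot lowers all keys, and all prices in $H_j$, by the same amount, which we record in a common offset. Each arc is scanned at most once, when its tail joins $H_j$, and causes at most one key decrease. Each component is deleted at most once. The prices and the rooted tree are rebuilt at the end of the call. The total time is $O(m+q\log q)$.

In the uncapacitated case $q\le n$. The network built from a capacitated problem has $O(m)$ nodes and arcs. Each node $z_a$ receives $u(a)+e(z_a)>0$ units, and so lies in the component of an original node. Again $q\le n$. ∎

### 4.2 Skipping phases

Following [9, Section 3.3], we weaken P2 as follows.

**P2′.** Every $f(a)$ is an integer multiple of $\Delta$ or exceeds the total excess.

A positive flow is still at least $\Delta$, which is all that Lemma 3.1 needs. Halving $\Delta$ preserves P2′. So does an augmentation, since it lowers the total excess by $\Delta$ and changes each $f(a)$ by $0$ or $\pm\Delta$.

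Suppose that a phase ends and $T$ is not optimal. The total excess is then at most $2n\Delta$, so $f^T\ge-2n\Delta$. Call a tree arc *small* if $|f^T(a)|\le2n\Delta$, and let $\delta$ be the sum of $|f^T(a)|$ over the small arcs. Every arc with $f^T(a)<0$ is small, so $\delta>0$. The *modified algorithm* halves $\Delta$ if $\delta>\Delta/4$. Otherwise it makes a *jump*:

1. Set $f$ to $0$ on the small arcs and to $f^T$ on all other arcs.
2. Send $2\delta$ units in $T$ from $r$ to every other node.
3. Set $\Delta\leftarrow\delta$.

**Lemma 4.2** A jump preserves P1, P2′, P3 and P4. Theorem 3.4 and Corollary 3.5 hold for the modified algorithm.

*Proof:* Let $\Delta$ be the scale before the jump. After step 1 every excess lies in $[-\delta,\delta]$. After step 2 every excess other than that of $r$ lies in $[\delta,3\delta]$, which gives P3.

A tree arc that points toward $r$ has $f^T(a)\ge\Delta>\delta$, since $f^T$ arises from the old flow by sending all excess to $r$. Such an arc is not small. So the small arcs point away from $r$, and their new flows are positive multiples of $\delta$. Every other tree arc ends with more than $2n\Delta-2n\delta\ge6n\delta$ units, which exceeds the new total excess. This gives P1 and P2′. No arc is empty, so P4 holds too.

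Since $3\delta<\Delta$, the jump lowers the excess of every node other than $r$. A flow on a tree is determined by its excesses, so the jump amounts to sending flow to $r$ along tree paths. The proof of Lemma 3.2 therefore still applies. The scale falls by a factor of at least two between phases, and the rest of Section 3.2 is unchanged. ∎

**Lemma 4.3** On an uncapacitated network, the modified algorithm has $O(n\log n)$ phases. If the demands are integers of absolute value at most $B$, where $B\ge1$, the number of phases is also $O(\log nB)$.

*Proof:* Consider the start of any phase but the first, and let $\Delta$ be its scale. Let $a$ be the small arc with the largest $|f^T(a)|$ at the end of the previous phase. Whether we halved or jumped,
$$\Delta/(2n)\le|f^T(a)|\le4n\Delta.$$
By (2), $f(a)\le8n\Delta$, and $f$ is zero on all other arcs with exactly one end in $H_a$. The flow $f^*$ carries a net amount $|b(H_a)|=|f^T(a)|$ across this cut. By Lemma 3.2, some arc $a'$ of the cut therefore satisfies
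$$\Delta/(2n^2)\le f^*(a')\le12n\Delta.$$
Each of the fewer than $n$ arcs used by $f^*$ satisfies this in $O(\log n)$ phases.

In the integral case, $\Delta$ starts at $B$ or less. Once $4n\Delta<1$, the integral flow $f^T$ is nonnegative by (2), and the algorithm stops. ∎

**Theorem 4.4** Under the standing assumptions, the modified algorithm solves the uncapacitated transshipment problem in
$$O\big(n(m+n\log n)\min\{\log nB,\;n\log n\}\big)$$
time, and the capacitated problem in
$$O\big(m(m+n\log n)\min\{\log nB,\;m\log n\}\big)$$
time. Here $B\ge1$ bounds the absolute values of the demands and finite capacities if these are all integers, and $B=\infty$ otherwise. The only arithmetic operations needed are addition, subtraction, comparison and halving.

*Proof:* A phase consists of $O(n)$ calls to AUGMENT, or $O(m)$ calls in the capacitated case, and linear additional work. The Bellman–Ford algorithm finds the initial tree within the time allowed for one phase. The network built from a capacitated problem has $O(m)$ nodes, and demands of absolute value $O(mB)$. The time bounds now follow from Lemmas 4.1 and 4.3. The integer multiples of $\Delta$ and $\delta$ that the algorithm uses can be formed by repeated addition within these bounds. ∎

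## References

[1] M. Akgül. A Sequential Dual Simplex Algorithm for the Linear Assignment Problem. *Oper. Res. Lett.*, 7:155–158, 1988.

[2] R. D. Armstrong and Z. Jin. A New Strongly Polynomial Dual Network Simplex Algorithm. *Math. Programming*, 78:131–148, 1997.

[3] M. L. Balinski. A Competitive (Dual) Simplex Method for the Assignment Problem. *Math. Programming*, 34:125–141, 1986.

[4] W. H. Cunningham. A Network Simplex Method. *Math. Programming*, 11:105–116, 1976.

[5] J. Edmonds and R. M. Karp. Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems. *J. ACM*, 19:248–264, 1972.

[6] M. L. Fredman and R. E. Tarjan. Fibonacci Heaps and Their Uses in Improved Network Optimization Algorithms. *J. ACM*, 34:596–615, 1987.

[7] J. B. Orlin. Genuinely Polynomial Simplex and Non-Simplex Algorithms for the Minimum Cost Flow Problem. Technical Report 1615-84, Sloan School of Management, MIT, 1984.

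[8] J. B. Orlin. A Faster Strongly Polynomial Minimum Cost Flow Algorithm. *Oper. Res.*, 41:338–350, 1993.

[9] J. B. Orlin, S. A. Plotkin, and É. Tardos. Polynomial Dual Network Simplex Algorithms. *Math. Programming*, 60:255–276, 1993. Section numbers refer to Report STAN-CS-91-1374, Stanford University, 1991.

[10] S. A. Plotkin and É. Tardos. Improved Dual Network Simplex. In *Proc. 1st ACM-SIAM Symposium on Discrete Algorithms*, pages 367–376, 1990.
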